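# Approximating the Capacity Inverse Problem for Totally Unimodular Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a linear program $\min\{c^Tx : Ax=b,\ 0\le x\le u\}$ and a feasible solution $\hat x$, the *capacity inverse problem* asks for a cheapest change of $u$ that makes $\hat x$ optimal. Güler and Hamacher introduced it for network flows and proposed its extension to regular matroids, that is, to totally unimodular matrices.

We give a deterministic polynomial-time approximation algorithm for every totally unimodular matrix with $m$ columns and integer costs of absolute value at most $C$. Under the rectilinear or Hamming distance its ratio is
$$2^{O((\log m)^{4/5})}\cdot\min\{k^2\log 2C,\ m^{2/3}(\log 2C)^{1/3}\},$$
where $k$ is the number of capacities changed by an optimal solution. For polynomially bounded costs this is at most $m^{2/3+o(1)}$. The same bound holds for deleting a minimum weight set of inequalities from an infeasible totally unimodular system with integer right-hand sides bounded by $C$. A known hardness result shows that the factor $k^2$ cannot be omitted unless $\mathcal{NP}$ has quasi-polynomial algorithms.

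**Keywords:** inverse problems, totally unimodular matrices, regular matroids, approximation algorithms

## 1 Introduction

An inverse optimization problem starts from a solution that is believed to be optimal and asks for the smallest correction of the data that makes it so. The subject entered combinatorial optimization through the work of Burton and Toint [8], and Heuberger [16] surveys it. When the costs are corrected under the $L_1$ or $L_\infty$ norm, Ahuja and Orlin [1] show that the inverse of a linear program is again a linear program. Corrections of the capacities behave very differently.

In this paper we consider linear programs
$$\min\ c^Tx\quad\text{subject to}\quad Ax=b,\quad 0\le x\le u, \tag{1}$$
where $A$ is totally unimodular with $m$ columns and $c$ is an integer vector with $|c_j|\le C$, $C\ge 1$. These are the minimum cost flow problems in regular matroids. They include minimum cost flows and minimum cost tensions in networks.

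Güler and Hamacher [15] introduce the capacity inverse problem for network flows. They show that it contains the feedback arc set problem under the rectilinear norm, and they solve it under the Chebyshev norm. They close by proposing the study of approximation algorithms, of tensions, and of totally unimodular matrices. Liu and Yao [18] obtain corresponding results for the Hamming distance, and Güler [14] treats other inverse tension problems.

The rectilinear problem amounts to deleting inequalities from an infeasible system. For general systems, Amaldi and Kann [2] give a ratio linear in the number of variables, and Berman and Karpinski [6] save a logarithmic factor for equations. Bérczi et al. [5] single out totally unimodular systems and study the parameterized complexity of difference constraints.

Several special cases have their own literature. Feedback arc set has an $O(\log n\log\log n)$-approximation [12], and a recent preprint [19] shows that every constant ratio is $\mathcal{NP}$-hard. Length-bounded cut has an $O(n^{2/3})$-approximation for unit lengths and weights [4]. For single-pair capacitated network design, the ratio of Carr et al. [9] can be linear in the number of arcs, and Chakrabarty et al. [10] prove strong hardness. We know of no published ratio $m^{1-\delta}$ for general totally unimodular matrices, even with polynomially bounded costs.

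Our goal is to provide one. Logarithms are binary, and $\Phi$ stands for any quantity bounded by $2^{O((\log m)^{4/5})}=m^{o(1)}$.

**Main Theorem.** *Consider the capacity inverse problem for (1) under the weighted rectilinear or weighted Hamming distance. There is a deterministic polynomial-time algorithm which, on every feasible instance, has approximation ratio at most*
$$\Phi\cdot\min\{k^2\log 2C,\ m^{2/3}(\log 2C)^{1/3}\},$$
*where $k\ge1$ bounds the number of capacities changed by some optimal solution.*

The proof uses Seymour's decomposition of regular matroids [21]. The main difficulty is that approximation errors multiply along the decomposition tree, whose depth can be linear. We therefore distinguish the weight of a correction from the amount of infeasibility it removes. The loss in the amount is paid only once, and a large loss in the weight is paid only when the size of the subtree drops sharply.

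We also use Sherali–Adams relaxations [22] and region growing [17]. The combination of scaling with a hierarchy of clusters is inspired by Bernstein et al. [7]. Aprile and Fiorini [3] split Seymour's tree at a centroid and treat the two sides of a 3-sum asymmetrically, for a different problem.

Section 2 reformulates the problem and records a lower bound. Section 3 describes the decomposition, and Section 4 develops the tools for networks. Section 5 shows how to raise one coordinate of a feasible system, and Section 6 deduces the Main Theorem. The last section lists open questions.

## 2 Problem Definition

Given a feasible solution $\hat x$ of (1), the rectilinear capacity inverse problem is
$$\min\ \|\hat u-u\|_1\quad\text{subject to}\quad \hat x\le\hat u,\quad \hat x\text{ is optimal for the capacities }\hat u. \tag{2}$$

A *regular space* is the row space of a totally unimodular matrix. A *system* consists of a regular space $L$ and constraints $\pm t_e\le c$ on a vector $t\in L$. Each constraint has an integer right-hand side and a positive, possibly infinite, weight. A *blocker* is a set of constraints of finite weight whose deletion leaves a feasible system. By duplicating coordinates we may assume that each coordinate carries at most one constraint.

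**Proposition 1.** *Problem (2) is equivalent to finding a blocker of minimum weight. Its weighted rectilinear and weighted Hamming versions reduce to the same problem.*

**Proof:** By complementary slackness, $\hat x$ is optimal for $\hat u$ if and only if some $t$ in the row space of $A$ satisfies $t_j\ge c_j$ whenever $\hat x_j>0$, and $t_j\le c_j$ whenever $\hat x_j<\hat u_j$. Constraints of the first kind do not depend on $\hat u$ and get infinite weight. A constraint of the second kind disappears exactly when $u_j$ is lowered to $\hat x_j$, and its weight is the cost of this change. No other change helps.

Conversely, negate coordinates of a given system so that constraints of finite weight read $t_j\le c_j$ and the others read $t_j\ge c_j$. For the former put $\hat x_j=0$ and let $u_j$ be the weight. For the latter put $\hat x_j=u_j=1$. Finally put $b=A\hat x$. □

From now on $m$ denotes the number of constraints, which is at most twice the number of columns. A vector $y$ is *conformal* to $t$ if each nonzero entry of $y$ has the sign of the corresponding entry of $t$. We use three standard facts [20, 24].

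- **(F1)** A rational subspace is regular if and only if each of its integer vectors is a sum of $\{0,\pm1\}$-vectors of the space that are conformal to it.
- **(F2)** A system is infeasible if and only if it has a *negative circuit*: a set of constraints whose left-hand sides add up to zero on $L$ and whose right-hand sides have a negative sum.
- **(F3)** A feasible system has an integer solution whose coordinates are bounded by the sum of the absolute values of the right-hand sides. A finite maximum of a coordinate is attained at an integer solution.

**Lemma 2.** *Suppose an algorithm finds, for systems with right-hand sides in $[-2,2m]$, a blocker of weight at most $\rho\,w(S)$ for every blocker $S$ with $|S|\le k$. Then the same holds for right-hand sides in $[-C,C]$ with the factor $O(\rho\log 2mC)$.*

**Proof:** We maintain $t\in L$ such that every remaining constraint has slack at least $-\Delta$, starting with $t=0$ and $\Delta=C$. Replace each right-hand side by $\min\{2m,\lceil 2\,\mathrm{slack}/\Delta\rceil\}$. A circuit that contains a right-hand side $2m$ is not negative, and rounding up makes no other circuit negative. By (F2), $S$ is still a blocker.

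Delete the blocker returned by the algorithm and let $t'$ solve the remaining rounded system. Then $t+\Delta t'/2$ has slacks at least $-\Delta/2$, so we can halve $\Delta$. Once $\Delta<1/m$, the original right-hand sides of every remaining circuit have an integer sum greater than $-1$. □

The next statement is a direct translation of a known result.

**Proposition 3.** *Let $0<\delta<1$. Unless $\mathcal{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, problem (2) has no polynomial-time $2^{\log^{1-\delta}m}$-approximation, even for tensions with polynomially bounded costs.*

**Proof:** Chakrabarty et al. [10, Theorem 1.4] prove this hardness for choosing a cheapest set of arcs of a digraph that supports an $s$–$t$ flow of a given value. Their instances have polynomially bounded data. Add a return arc and let $L$ be the space of circulations. Give infinite weight to the nonnegativity, capacity and flow value constraints. For each arc $e$ of positive cost add the constraint $t_e\le0$, with that cost as its weight. Blockers correspond to feasible sets of arcs, and the program (1) given by Proposition 1 is a tension problem. □

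## 3 Decomposition of Regular Spaces

A *decomposition tree* $T$ has a regular space $L_p\subseteq\mathbb R^{E_p}$ at each node $p$. Nonadjacent nodes share no coordinates, and adjacent nodes share zero, one or three. Each node has one of three types.

- **(G)** $L_p$ is the space of potential differences on the arcs of a digraph. Each shared triple is a directed triangle.
- **(C)** $L_p$ is the space of circulations of a digraph. Each shared triple is a *star*: the three arcs at a vertex of degree three, all entering or all leaving it.
- **(R)** $L_p$ has dimension at most five and no shared triple.

For a subtree $T'$, let $L(T')$ be the space of vectors whose restriction to $E_p$ lies in $L_p$ for every $p\in T'$. Constraints are placed only on unshared coordinates. The *system of $T'$* consists of $L(T')$ and the constraints at its nodes.

The coordinates of a shared triple always sum to zero. A *direction* on a shared set $Z$ is a nonzero $\{0,\pm1\}$-vector on $Z$, with sum zero if $|Z|=3$. Every possible vector on $Z$ is, in exactly one way, a nonnegative combination of directions conformal to it.

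**Lemma 4.** *Let $t\in L(T)$ be integral. At each node write the restriction of $t$ as a sum of conformal $\{0,\pm1\}$-vectors of $L_p$, called pieces. Then the pieces can be grouped into vectors of $L(T)$, called units, that have at most one piece at each node and sum to $t$. In particular, $L(T)$ is regular.*

**Proof:** By the uniqueness just noted, two adjacent nodes have equally many pieces with any given direction on their shared set. Match these pieces. Since $T$ is a tree, each connected component of the resulting graph has at most one piece at each node. Extended by zero, it is a vector of $L(T)$. Regularity follows from (F1). □

**Proposition 5.** *For every regular space $L$ one can find in polynomial time a decomposition tree $T$ such that, after negating some coordinates, $L$ is the projection of $L(T)$ onto the unshared coordinates.*

**Proof:** We use Seymour's theorem [21] in the algorithmic form of Dinitz and Kortsarz [11] (see also [13]). It expresses a regular matroid, in polynomial time, by 1-, 2- and 3-sums along the edges of a tree. The nodes are graphic matroids, cographic matroids, and matroids obtained from $R_{10}$ by deleting elements and adding parallel ones.

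Represent the nodes by regular spaces, with signs chosen so that shared triples sum to zero. This is all that the proof of Lemma 4 needs. Modulo 2, the sums say that $L$ consists of the unshared parts of the binary vectors that lie in every $L_p$. Such a vector lifts at each node to a $\{0,\pm1\}$-vector with the same support [24], and the lifts agree on shared sets after negating some of them. So $L$ and the projection of $L(T)$ are regular spaces with the same reduction modulo 2. By Camion's theorem on the uniqueness of signings (see [23]), they agree up to negating coordinates.

It remains to turn the triples of cographic nodes into stars; a similar normalization appears in [3]. Let $Z$ be a triple that is not a star. It is a minimal cut of the graph, which we may take to be connected. Suppose another triple has arcs on both sides of $Z$. On one side it has a single arc $e$, which is a bridge of that side but not of the graph. One of the two parts separated by $e$ therefore meets exactly one arc $e'$ of $Z$, and $t_e=\pm t_{e'}$ for every circulation. Contract $e$ and reinsert it in series with $e'$ on the other side of $Z$. The space does not change.

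After these moves every other triple lies on one side of $Z$. Replace the node by the two graphs obtained by contracting one side or the other. Join them and the former neighbour at $Z$ to a new node of type (G), a triangle with three copies of each arc. The two new copies of $Z$ are stars and existing stars are preserved. So the number of triples that are not stars decreases. □

**Lemma 6.** *Suppose the system of a subtree $T'$ is feasible, and let $Z$ be shared between $T'$ and a node outside it. A vector $z$ on $Z$, with sum zero if $|Z|=3$, extends to a solution if and only if $\inf t_e\le z_e\le\sup t_e$ for all $e\in Z$. Here the infimum and supremum are taken over all solutions.*

**Proof:** For $|Z|=1$ this is convexity. For $|Z|=3$ the equations $t_e=z_e$ are equivalent to the three inequalities $t_e\le z_e$. If adding them destroys feasibility, (F2) gives a negative circuit. It contains one or two of them, because all three add up to $0\le0$. If it contains one, that inequality alone is infeasible, so $z_e<\inf t_e$. If it contains two, their sum reads $t_e\ge z_e$ for the third coordinate $e$, so $z_e>\sup t_e$. □

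We call the inequalities of Lemma 6 the *bounds* of $T'$.

## 4 The Network Case

In this section a constraint $f(j)-f(i)\le c_e$ on a potential $f$ is regarded as an arc $e=(i,j)$ of cost $c_e$ and weight $w_e\ge0$.

A *local potential* $f$ assigns to every set of at most four vertices a distribution of integer values on that set, such that the marginals agree. Probabilities and expectations involving at most four vertices are then well defined. Let $M\ge16$ bound the number of vertices, the number of arcs and the range of $f$. Put
$$\Lambda=\lceil\log 8M\rceil,\qquad Q=2^{\lceil\sqrt\Lambda\rceil},\qquad R=24\Lambda^2Q.$$
We write $\omega$ for any quantity bounded by $2^{O(\sqrt\Lambda\log\Lambda)}$.

The *relaxation with range $\tau$* has as variables a local potential with values in $\{0,\dots,\tau\}$ and numbers $\xi_e\ge\Pr[f(j)-f(i)>c_e]$. For a finite threshold $w_0$, we require $\xi_e=0$ if $w_e>w_0$, and $1/M\le\xi_e\le1$ otherwise. We always try all thresholds. These are linear constraints of polynomial size.

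The *volume* of an arc set $U$ is $\operatorname{vol}(U)=\sum_{e\in U}w_e\xi_e$, with $\infty\cdot0=0$. An ordinary potential that violates arcs of finite total weight $W$ gives a solution of volume at most $2W$, by taking for $w_0$ the largest violated weight.

In the next two lemmas we pad the volume of every arc by a $1/M$ share of the initial total, which at most doubles the total. (If the total is zero, it suffices to delete all arcs with $\xi_e>0$.) Every arc then has at least a $1/(2M)$ share. Hence any nested arc sets $U_0\subseteq\dots\subseteq U_{\Lambda-1}$ have an index $s$ with
$$\operatorname{vol}(U_{s+1})\le2\operatorname{vol}(U_s). \tag{3}$$

Now let the arcs have integer lengths $\ell_e\ge0$ with $\xi_e\ge\Pr[f(j)-f(i)>\ell_e]$. Put $q_\lambda(i,j)=\Pr[f(j)-f(i)>\lambda]$. Then
$$q_{\lambda+\lambda'}(o,j)\le q_\lambda(o,i)+q_{\lambda'}(i,j), \tag{4}$$
so $q_{\ell(P)}(i,j)\le\xi(P)$ for every $i$–$j$ path $P$. Two vertex sets $X,Y$ are *$(\gamma,\lambda)$-separated* if $q_\lambda(i,j)\ge\gamma$ for all $i\in X$ and $j\in Y$.

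**Separation Algorithm:** The input is an arc set $U$ and a $(\gamma,\lambda)$-separated pair $X,Y$. If one of these three sets is empty, do nothing. Put $\eta=1/Q$ and $\lambda_0=\eta\lambda/(12\Lambda)$.

1. If $\gamma\le1/M$, delete all arcs with $\xi_e>0$ and stop. If $\lambda\le R$, delete a minimum weight $X$–$Y$ cut in the subgraph of arcs of length zero and stop.

2. Put $h(z)=\min\{(1+\Lambda/\lambda)^z,\,4/\gamma\}$ and $\psi(i)=\min_{o\in X}\mathbb E\,h(f(i)-f(o))$. For $r\in[1,2]$ let $X'=\{\psi\le r\}$ and $Y'=\{\psi\ge r+\eta\}$. An arc is *relevant* if its length is at most $\lambda_0$, its tail is outside $Y'$ and its head is outside $X'$. Delete the relevant arcs with $\xi_e\ge\eta\gamma$, and let $U'$ consist of the other relevant arcs. Choose $r$ so that the deleted weight is at most $12\operatorname{vol}(U)/\gamma$ and $\operatorname{vol}(U')\le12\eta\operatorname{vol}(U)$.

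3. Let $\mathcal L$ consist of those numbers $\lambda_0,2\lambda_0,4\lambda_0,\dots$ that are below $\lambda/\Lambda$. For $\mu\in\mathcal L$ put $\gamma_\mu=\eta\gamma\lambda/(16\Lambda^2\mu)$. For each $o\in X'$ in turn, define
$$B_s=\{i: q_{s\mu/\Lambda}(o,i)\le s\gamma_\mu/\Lambda\ \text{ for all }\mu\in\mathcal L\},\qquad 0\le s<\Lambda.$$
Let $U_s$ be the set of arcs of $U'$ with tail in $B_s$, and choose $s$ by (3). Run Step 4 for every $\mu\in\mathcal L$. Then remove $U_s$ from $U'$, without deleting it from the graph.

4. Let $Y_\mu$ be the set of vertices that violate the condition for $\mu$ in the definition of $B_{s+1}$. While the distance $\delta$ from $B_s$ to $Y_\mu$ in the undeleted part of $U_{s+1}$ is below $\lambda/R$, put $\pi=\min\{\operatorname{dist}(B_s,\cdot),\delta\}$ and recurse on these arcs and sets. The recursive call uses the lengths $\ell_{ij}+\pi(i)-\pi(j)$, the local potential $f-\pi$ and the parameters $(\gamma_\mu/\Lambda,\ \mu/(2\Lambda))$.

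**Lemma 7.** *There is a number $\beta=\omega$ with the following property. For $0<\gamma\le1$ and $0<\lambda\le M$, the Separation Algorithm runs in polynomial time, deletes weight at most $\beta\operatorname{vol}(U)/\gamma$, and leaves no $X$–$Y$ path in $U$ shorter than $\lambda/R$.*

**Proof:** In the first case of Step 1, every remaining $X$–$Y$ path has $\xi(P)=0$ and hence length above $\lambda$. In the second case, every $X$–$Y$ path of length zero has $\xi(P)\ge\gamma$, so $\xi/\gamma$ is a fractional cut. In both cases the deleted weight is at most $\operatorname{vol}(U)/\gamma$.

In Step 2 we have $\psi\le1$ on $X$. Since $(1+\Lambda/\lambda)^\lambda\ge2^\Lambda\ge4/\gamma$, we have $\psi\ge4$ on $Y$. Increasing the argument of $h$ by at most $\lambda_0$ multiplies $h$ by at most $e^{\eta/12}\le1+\eta/6$. Increasing it by any integer $D\ge0$ adds at most $(4/\gamma)\min\{1,\Lambda D/\lambda\}$. Apply this to the joint distribution of $i$, $j$ and the vertex $o$ attaining $\psi(i)$. With $D=f(j)-f(i)$ we get, whenever $\psi(i)\le3$,
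$$\psi(j)-\psi(i)\le\frac\eta2+\frac4\gamma\,\mathbb E\big[\min\{1,\Lambda D/\lambda\}\,\mathbf 1_{D>\lambda_0}\big]. \tag{5}$$

For an arc of length at most $\lambda_0$, the right side of (5) is at most $\eta/2+4\xi_e/\gamma$. For uniform $r$ the arc is thus relevant with probability at most $3\eta/2+4\xi_e/\gamma\le6\max\{\eta,\xi_e/\gamma\}$. By averaging, the required $r$ exists. Only polynomially many values need to be tried.

Next let $i\in X'$ and $j\in Y'$. The expectation in (5) is at most $(2\Lambda/\lambda)\sum_{\mu\in\mathcal L}\mu\,q_\mu(i,j)$, and $|\mathcal L|\le\Lambda$. Hence $q_\mu(i,j)\ge\gamma_\mu$ for some $\mu$. So the nested sets $B_s$ of Step 3 contain $o$ and avoid $Y'$.

By (4), the sets $B_s,Y_\mu$ are $(\gamma_\mu/\Lambda,\mu/\Lambda)$-separated. Since $\delta<\lambda/R\le\mu/(2\Lambda)$, they are separated for $f-\pi$ with the parameters of Step 4. The new lengths are nonnegative integers, and the numbers $\xi_e$ remain valid. By induction each recursive call increases $\delta$ by at least $\mu/(2\Lambda R)$. Thus Step 4 makes at most $3\Lambda\lambda/\mu$ calls.

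Suppose an $X$–$Y$ path shorter than $\lambda/R\le\lambda_0$ survives. It contains a path $P$ of relevant arcs from $X'$ to $Y'$. Consider the first set $B_s$ chosen in Step 3 that meets $P$. No arc of $P$ was removed from $U'$ before that moment. Follow $P$ from $B_s$ until it first leaves $B_{s+1}$. This is a path in $U_{s+1}$ from $B_s$ to some $Y_\mu$, contradicting Step 4.

Let $\beta'$ be the factor of the recursive calls. One run of Step 4 deletes weight at most
$$\frac{3\Lambda\lambda}{\mu}\cdot\frac{\beta'\Lambda\operatorname{vol}(U_{s+1})}{\gamma_\mu}=\frac{48\Lambda^4\beta'}{\eta\gamma}\operatorname{vol}(U_{s+1}).$$
The chosen sets $U_s$ are disjoint, so by (3) the volumes of the sets $U_{s+1}$ sum to at most $24\eta\operatorname{vol}(U)$. The factor $\eta$ cancels, and the present call has factor $O(\Lambda^5)\beta'$.

The product $\gamma\lambda$ starts at no more than $M$ and drops by a factor of at least $Q$ at each level. It exceeds $1/M$ unless Step 1 applies. So the depth is $O(\sqrt\Lambda)$ and $\beta=\omega$. The same count shows that the total volume of the calls grows by a factor $O(\Lambda^3)$ per level. Because of the padding, at most $\omega M$ calls have a nonempty arc set. □

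We now pass from paths to cycles. Let the digraph have $n$ vertices and costs in $\{-1,0,\dots,n\}$, and put $\ell_e=\max\{c_e,0\}$. For a walk $P$ let $\nu(P)$ be the number of its arcs of cost $-1$.

**Clustering Algorithm:** Solve the relaxation with range $n$, minimizing the volume. Put $\tau_l=n/Q^l$, and let $J=O(\sqrt\Lambda)$ be the first index with $\tau_J<1$. The whole vertex set is the only cluster of level $0$.

A cluster $W$ of level $l<J$ that spans an arc is processed within its induced subgraph. Put $\tau=\tau_l$ and $\rho=\tau/(24J\Lambda Q)$. Fix $o\in W$ and let $g(i)$ be $f(i)-f(o)$ truncated to $[-2\tau,2\tau]$. Put $\bar g(i)=\mathbb E\,g(i)$ and $d(i,j)=\mathbb E|g(i)-g(j)|$. To *separate* two sets means to run the Separation Algorithm with parameters $(\rho/(8\tau),\rho/2)$.

1. For each integer $a$, separate $\{\bar g\le a\rho\}$ from $\{\bar g\ge(a+1)\rho\}$.

2. For each *window* $\{a\rho\le\bar g<(a+4)\rho\}$, repeat the following until it is empty. Pick a remaining vertex and let $B_s$ consist of the remaining vertices within $d$-distance $6\rho s$ of it. Let $U_s$ consist of the arcs between remaining vertices that have an end in $B_s$. Choose $s$ by (3). Within $U_{s+1}$, separate $B_s$ from the remaining vertices outside $B_{s+1}$, in both directions. Declare $B_{s+1}$ a cluster of level $l+1$, and remove $B_s$ from the window.

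Finally, delete all arcs of cost $-1$ inside clusters of level $J$.

**Lemma 8.** *If $S$ is a blocker, the Clustering Algorithm deletes weight at most $\omega\,w(S)$ in polynomial time. Every remaining cycle $P$ satisfies $\nu(P)\le\omega\,\ell(P)$.*

**Proof:** We first check the calls. If $\mathbb E(g(j)-g(i))^+\ge\rho$, then $q_{\rho/2}(i,j)\ge\rho/(8\tau)$. This covers Step 1. It also covers Step 2, since $d$ satisfies the triangle inequality and $2\,\mathbb E(g(j)-g(i))^+=d(i,j)+\bar g(j)-\bar g(i)$.

We claim that any two vertices in a cluster of level $l$ satisfy
$$\Pr[\,|f(i)-f(j)|>\tau_l\,]\le l/(2J).$$
This holds for $l=0$. A new cluster has $d$-diameter at most $12\rho\Lambda$, so $|g(i)-g(j)|>\tau/Q$ has probability at most $1/(2J)$. If this event does not occur and $|f(i)-f(o)|\le\tau$, then neither value is truncated. The claim follows by induction. In particular, arcs of cost $-1$ inside clusters of level $J$ have $\xi_e\ge1/2$.

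Each arc lies in at most four windows. By (3), the total volume inside clusters grows by a factor of at most $8$ per level. Processing a cluster costs at most $\omega$ times its volume. This bounds the weight, and the padding bounds the number of processed clusters by $\omega M$.

Call a remaining walk in a cluster of level $l<J$ *short* if its length is below $\theta_l=\rho/(2R)$. By Step 1, $\bar g$ never rises by $2\rho$ along a short walk. Cut the walk whenever $\bar g$ falls more than $\rho$ below its value at the start of the current segment. This gives at most $F=4\tau/\rho+1=O(J\Lambda Q)$ segments, each inside a window. A segment lies inside $B_{s+1}$ for the first removed set $B_s$ that it meets. Otherwise it would contain a short walk in $U_{s+1}$ between $B_s$ and the outside of $B_{s+1}$.

An arbitrary walk $P$ in the cluster splits, by omitting single arcs, into at most $1+\ell(P)/\theta_l$ short walks. The quantity $1+\nu$ of a walk is at most the sum of this quantity over its parts. Downward induction on $l$ therefore gives
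$$1+\nu(P)\le F^{J-l}+\ell(P)\sum_{l'=l}^{J-1}\frac{F^{J-l'}}{\theta_{l'}}.$$
Since $Q^{J-l'}\le Q\tau_{l'}$ and $\theta_{l'}\ge\tau_{l'}/\omega$, the sum is at most $\omega$. Apply the inequality with $l=0$ to a cycle traversed arbitrarily often. □

**Theorem 9.** *For a digraph with integer costs in $[-M,M]$, a minimum weight blocker can be approximated within $\omega$ in polynomial time.*

**Proof:** Let $-\Delta<0$ be the minimum cycle mean, and pass to reduced costs $c'_e\ge-\Delta$. Let $\hat c_e$ be $\lceil2c'_e/\Delta\rceil$ truncated to $[-1,n]$. As in Lemma 2, blockers remain blockers. Apply Lemma 8 to $\hat c$.

An arc with $\hat c_e\ge0$ has $c'_e+\Delta\ge(\hat c_e+1)\Delta/2$. So every remaining cycle $P$ satisfies
$$c'(P)+\Delta|P|\ \ge\ \frac\Delta2\big(\ell(P)+|P|-\nu(P)\big)\ \ge\ \frac{\Delta|P|}{\omega}.$$
Thus $\Delta$ shrinks by a factor $1-1/\omega$. While a negative cycle exists we have $1/n\le\Delta\le M$, so $O(\omega\log M)$ rounds suffice. □

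## 5 Raising One Coordinate

We return to decomposition trees. All sizes, and the number $M$ of Section 4, are now polynomial in $m$, which we may assume to be large.

Consider a system for which the zero vector is a solution. Let $e_0$ be an unshared coordinate without a constraint, and let $\Gamma\ge1$ be a polynomially bounded integer. We suppose that deleting at most $k$ constraints allows $t_{e_0}\ge\Gamma$, and we aim to reach a fraction of this value. Put
$$K=2^{\lceil(\log m)^{3/4}\rceil},\quad \varepsilon=\frac1{\lceil\log m\rceil},\quad \eta=\frac\varepsilon{8K},\quad \tau=\Big\lceil\frac\Gamma N\Big\rceil,\quad \sigma=\Big\lceil\frac{\eta\tau}{2R}\Big\rceil,$$
where $N$ is a sufficiently large constant times $(k+K)^2$. Then $\Gamma/(k^2\Phi)\le\sigma\le\tau$.

Root $T$ at the node containing $e_0$. Let $T_p$ be the subtree rooted at $p$, and let $Z_p$ be the set that $p$ shares with its parent. At the root put $Z_p=\{e_0\}$. A child $v$ of $p$ is *heavy* if $|T_v|\ge|T_p|/K$, and *light* otherwise. It is *dominant* if $|T_v|>|T_p|/2$. Define
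$$\kappa_v=\begin{cases}1&\text{if $v$ is dominant,}\\ 1+\varepsilon&\text{if $v$ is heavy but not dominant,}\\ 72\beta&\text{if $v$ is light.}\end{cases}$$

**Tree Algorithm:** For every node $p$, from the leaves upward, and every direction $d$ on $Z_p$, we compute a set $D(p,d)$ of constraints in $T_p$, of weight $a(p,d)$, such that
$$\text{after deleting }D(p,d),\text{ the system of }T_p\text{ has a solution equal to }\sigma d\text{ on }Z_p. \tag{6}$$
We put $a(p,d)=\infty$ if no set is found, and $D(p,0)=\emptyset$. The set is the lightest of the following candidates.

1. The empty set, if it satisfies (6).
2. The set $D(v,d')$ for a proper descendant $v$ and a direction $d'$, if the system of $T_p\setminus T_v$ has a solution equal to $\sigma d$ on $Z_p$ and to $\sigma d'$ on $Z_v$.
3. The local candidates described below.

Afterwards, whenever $d=d'+d''$ for directions $d',d''$, we replace $D(p,d)$ by $D(p,d')\cup D(p,d'')$ if this is lighter, until $a(p,\cdot)$ is subadditive.

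*Type (R).* For each $\{0,\pm1\}$-vector $y\in L_p$ that equals $d$ on $Z_p$, take the constraints at $p$ violated by $\sigma y$, together with the sets $D(v,y|_{Z_v})$ of the children.

*Type (C).* A direction on a shared set carries flow from one vertex to another through that set. Say $d$ carries flow from $i_0$ to $j_0$. Remove the arcs of $Z_p$. The constraints at $p$ and the bounds of the children give each remaining arc a nonnegative capacity in both directions. Form an auxiliary digraph with an arc $(i,j)$

- of weight $0$, if $\sigma$ units of flow can be sent from $i$ to $j$;
- of weight $w$, if a constraint of weight $w$ limits the flow from $i$ to $j$ along an arc;
- of weight $a(v,d')$, if the direction $d'$ of a child $v$ carries flow from $i$ to $j$.

Take the constraints and sets $D(v,d')$ along a shortest path from $j_0$ to $i_0$.

*Type (G).* Regard the constraints at $p$ and the finite bounds of the light children as arcs, as in Section 4. Their lengths are nonnegative integers. A bound of $v$ gets the least weight $a(v,d')$ among directions $d'$ that move its coordinate toward that bound. Deleting it means deleting this set $D(v,d')$.

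The *terminals* are the ends of the arcs in $Z_p$ and in $Z_v$ for heavy children $v$. Set up the relaxation with range $\tau$, allowing terminals only the values $0$ and $\tau$. The potential differences on $Z_v$, for heavy $v$, then equal $\tau d_v$, where $d_v$ is a random direction or zero. Require the differences $\tau d$ on $Z_p$. For the dominant child, if there is one, require a fixed value of $d_v$, trying all values. Minimize
$$18\beta\operatorname{vol}+\sum_{v\text{ heavy}}\kappa_v\,\mathbb E\,a(v,d_v). \tag{7}$$

Let $g=\mathbb Ef/\tau$. Call $r\in[0,1-\eta]$ *admissible* if no terminal has $r<g<r+\eta$. Put $X=\{g\le r\}$ and $Y=\{g\ge r+\eta\}$. An arc is *relevant* if its length is at most $\eta\tau$, its tail is outside $Y$ and its head is outside $X$. Delete the relevant arcs with $\xi_e\ge\eta$, and run the Separation Algorithm on the other relevant arcs with parameters $(\eta/2,\eta\tau/2)$. For each heavy $v$ add $D(v,\tilde d_v)$, where $\tilde d_v$ is the vector of differences of $\mathbf 1_{g>r}$ on $Z_v$. Use the best admissible $r$.

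**Lemma 10.** *The Tree Algorithm runs in polynomial time, and its sets satisfy (6). At a node of type (G), the local candidate has weight at most the value of (7).*

**Proof:** All enumerations and linear programs have polynomial size. Property (6) is clear for the first two candidates and for type (R). For unions it follows from Lemma 6. Note also that deleting $D(v,d')$ moves the bounds of $T_v$ in the direction $d'$ to at least $\sigma$.

For type (C), after the deletions $\sigma$ units can be sent between the ends of each auxiliary arc on the path. Every $j_0$–$i_0$ cut separates the ends of one such arc, so $\sigma$ units can be sent from $j_0$ to $i_0$. Closing this flow through $Z_p$ gives a circulation, which extends to the children by Lemma 6.

For type (G), any $i\in X$ and $j\in Y$ satisfy $\eta\tau\le\mathbb E(f(j)-f(i))\le\eta\tau/2+\tau q_{\eta\tau/2}(i,j)$. So the call is valid, and afterwards the distance from $X$ to $Y$ is at least $\sigma$. The potential $\min\{\operatorname{dist}(X,\cdot),\sigma\}$ satisfies all undeleted arcs, and all its differences are at most $\sigma$. They equal $\sigma d$ on $Z_p$ and $\sigma\tilde d_v$ on $Z_v$ for heavy $v$. They extend to the light children by Lemma 6. This proves (6).

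To bound the weight, choose an admissible $r$ uniformly. The admissible values have measure at least $1-(3K+4)\eta\ge1-\varepsilon/2$. An arc of length at most $\eta\tau$ has $g(j)-g(i)\le\eta+\xi_e$, so it is relevant with probability at most $4\eta+2\xi_e$. The direct deletions cost at most $6\operatorname{vol}$ in expectation. The other relevant arcs have expected volume at most $6\eta\operatorname{vol}$, so by Lemma 7 separating costs at most $12\beta\operatorname{vol}$.

For the dominant child, $\tilde d_v$ is the fixed value of $d_v$. For another heavy child, first let $r$ be uniform in $[0,1]$. Then $\tilde d_v$ has mean $\mathbb E\,d_v$ and is always conformal to this mean. Among all nonnegative combinations of directions with a given sum, the conformal one has least weight. Indeed, two directions with opposite signs in some coordinate add up to a direction or to zero, and $a(v,\cdot)$ is subadditive. So $\mathbb E\,a(v,\tilde d_v)\le\mathbb E\,a(v,d_v)$. Conditioning on admissibility costs a factor of at most $1+\varepsilon$. □

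**Lemma 11.** *If deleting a set $S$ of finite weight with $|S|\le k$ allows $t_{e_0}\ge\Gamma$, then $a(\mathrm{root},+1)\le\Phi\,w(S)$.*

**Proof:** Let $t^*$ be an integer vector with $t^*_{e_0}\ge\Gamma$ that violates only constraints in $S$. Apply Lemma 4 to it. As pieces use the level sets of an integer potential at nodes of type (G), and simple cycles at nodes of type (C). Fix $\Gamma$ units with value $1$ at $e_0$. Any sum of distinct units lies coordinatewise between $0$ and $t^*$. Hence it satisfies all constraints outside $S$, and the bounds of every subtree that contains no constraint of $S$.

Take the root and the nodes carrying a constraint of $S$, and close this set under lowest common ancestors. Call the resulting $O(k)$ nodes *active*. A child $v$ of an active node is *marked* if $T_v$ contains an active node. In that case let $v'$ be the highest active node in $T_v$. There are $O(k)$ marked nodes.

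We assign *features* to each unit. For every marked $v$, the pair of its values on $Z_v$ and $Z_{v'}$ is a feature. At every active node $p$ where it has a piece, it has the following further features.

- Type (R): the piece itself.
- Type (G): the intersection of its level set with the set of ends of the arcs in $Z_p$ and in $Z_v$, for heavy or marked children $v$.
- Type (C): call an arc *special* if it lies in $Z_p$, lies in $Z_v$ for a marked child $v$, or carries a constraint of $S$. Removing the special arcs splits the cycle into paths. The ordered pair of ends of each path is a feature.

Level sets are nested, so there are $O(kK)$ features of type (G) in total. There are $O(k^2)$ features of type (C) and $O(k)$ others. So there are at most $N$ features. A feature held by fewer than $\tau$ units is held by fewer than $\Gamma/N$. Hence there is a unit $y$ each of whose features is held by at least $\tau$ units.

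Write $d_p=y|_{Z_p}$. We claim that every active $p$ with $d_p\ne0$ satisfies
$$a(p,d_p)\le72\beta\,w(S_p)+\sum_{v\text{ marked child of }p}\kappa_v\,a(v,d_v), \tag{8}$$
where $S_p$ is the set of constraints of $S$ at $p$.

For type (R), add $\tau$ units that have the same piece as $y$. The sum shows that $\sigma y$ violates only constraints of $S$ at $p$, and that $a(v,d_v)=0$ for unmarked children.

For type (C), consider a path of the cycle of $y$ between special arcs. Adding $\tau$ paths of distinct units with the same ends gives a flow within the capacities. So the ends are joined by an auxiliary arc of weight zero. Each special arc or marked child that the cycle uses outside $Z_p$ is used once. It gives an auxiliary arc whose weight is covered by (8).

For type (G), add the indicator functions of $\tau$ level sets with the same feature as $y$. The resulting potential is feasible for the relaxation, and its differences on $Z_v$ are $\tau d_v$ for heavy or marked $v$. Unmarked heavy children therefore have $a(v,d_v)=0$. The potential violates only constraints of $S_p$ and at most two bounds of each marked light child $v$, each of weight at most $a(v,d_v)$. Its volume is at most twice the violated weight, so (7) and Lemma 10 give (8).

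Moreover, every marked $v$ satisfies $a(v,d_v)\le a(v',d_{v'})$. This is trivial if $v=v'$ or $d_v=0$. Otherwise add $\tau$ units with the same pair of values as $y$, and scale the sum by $\sigma/\tau$. No constraint of $S$ lies in $T_v\setminus T_{v'}$. So candidate 2 applies if $d_{v'}\ne0$. If $d_{v'}=0$, these units vanish on $T_{v'}$ and candidate 1 applies.

Finally put
$$\varphi(s)=(72\beta)^{1+\log s/\log K}(1+\varepsilon)^{\log s}.$$
Every child $v$ of $p$ satisfies $\kappa_v\varphi(|T_v|)\le\varphi(|T_p|)$. Induction with (8) bounds $a(p,d_p)$ by $\varphi(|T_p|)$ times the weight of $S$ in $T_p$. Since $\log\varphi(|T|)=O((\log m)^{3/4}\log\log m)$, the lemma follows. □

**Theorem 12.** *Consider a feasible system on a decomposition tree, an unshared coordinate $e_0$ without a constraint, and integers $h$ and $k\ge1$. Let $h$ and the right-hand sides be polynomially bounded. A polynomial-time algorithm either fails or returns a set whose deletion allows $t_{e_0}\ge h$. If a set $S$ of finite weight with $|S|\le k$ has this property, it returns a set of weight at most $k^2\Phi\,w(S)$. The same holds for $-t_{e_0}$.*

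**Proof:** Maximize $t_{e_0}$, and stop if it can reach $h$. Otherwise move the origin to an integer maximizer and let $\Gamma$ be the remaining gap, which is polynomially bounded by (F3). Run the Tree Algorithm, delete $D(\mathrm{root},+1)$ and repeat, failing if no set is found. Each round reduces the gap by at least $\Gamma/(k^2\Phi)$. By Lemma 11 it costs at most $\Phi\,w(S)$. There are $O(k^2\Phi\log m)$ rounds. The case of $-t_{e_0}$ is symmetric. □

## 6 The General Case

**Theorem 13.** *Consider a system with right-hand sides in $[-C,C]$. One can find in polynomial time a blocker of weight at most $k^2\Phi\log(2C)\,w(S)$, simultaneously for all $k\ge1$ and all blockers $S$ with $|S|\le k$.*

**Proof:** We run the following procedure for each $k\le m$ and keep the best result. By Lemma 2 we may assume that the right-hand sides lie in $[-2,2m]$. Compute a decomposition tree by Proposition 5. By (F3), whenever the system of a subtree is feasible after some deletions, it has an integer solution with coordinates bounded by $H=2m^2$.

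To make the system of a subtree $T'$ feasible, choose a node $p$ whose removal leaves components of size at most $|T'|/2$. Treat the components recursively, so that each has a feasible system. Let $S'$ be the part of $S$ in $T'$, which is a blocker for $T'$. We show how to finish with additional weight at most $k^2\Phi\,w(S')$. The recursion has depth $O(\log m)$, and the subtrees at one depth are disjoint, so this proves the theorem.

*Case 1: $p$ has type (C).* Choose a solution for each component. On every other arc at $p$ choose a value that satisfies its constraint, if it has one. These values may violate flow conservation at $p$, but not at the centres of the stars shared with the components.

Add vertices $s,s'$, an arc $(s,i)$ for each vertex $i$ with excess outflow, and an arc $(i,s')$ for each vertex with excess inflow. Require nonnegative flow on these arcs, with infinite weight. Add an unconstrained arc $e_0=(s,s')$. We obtain a feasible system on a decomposition tree. In it, $t_{e_0}\ge0$ holds exactly when all new arcs carry zero flow. Apply Theorem 12 with $h=0$.

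*Case 2: $p$ has type (G) or (R).* Fix a component, a coordinate $e$ that it shares with $p$, and a sign. For every integer $h\in[-H,H]$, apply Theorem 12 to the component with the target $\pm t_e\ge h$. Let $P(h)$ be the least weight found for any target in $[h,H]$, or $\infty$ if none was found. Then $P$ is nondecreasing and $P(-H)=0$.

Introduce the constraints $\pm t_e\le h-1$ for $-H<h\le H$, with weight $P(h)-P(h-1)$, read as $\infty$ when $P(h)=\infty$. Add $\pm t_e\le H$ with infinite weight. An integer value $\pm t_e=h\in[-H,H]$ violates new constraints of total weight exactly $P(h)$.

Do this for all components, coordinates and signs, and keep the constraints at $p$. The result is a system on $L_p$ alone. Take an integer solution of $T'$ without $S'$ whose coordinates are bounded by $H$. By Theorem 12, its restriction to $E_p$ violates weight at most $6k^2\Phi\,w(S')$ in the new system.

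We now find an integer $t\in L_p$ that violates at most $\omega$ times as much. For type (G) we use Theorem 9. For type (R) we enumerate the at most $(2H+1)^5$ integer vectors with coordinates bounded by $H$. Delete the constraints at $p$ that $t$ violates, and the sets attaining the values $P(\pm t_e)$. The bounds of every component then admit $t$, so $t$ extends to a solution of $T'$ by Lemma 6. □

**Corollary 14.** *For right-hand sides in $[-C,C]$, a minimum weight blocker can be approximated in polynomial time within $\Phi\,m^{2/3}(\log 2C)^{1/3}$.*

**Proof:** We may assume that the system is infeasible. By trying powers of two, we find $W$ with $\mathrm{OPT}\le W\le2\,\mathrm{OPT}$. Put $k_0=(m/\log 2C)^{1/3}$ and delete all constraints of weight at most $W/k_0$. This costs at most $2m\,\mathrm{OPT}/k_0$. Fewer than $k_0$ constraints of an optimal blocker remain. If the system is still infeasible, Theorem 13 finishes with weight at most $k_0^2\Phi\log(2C)\,\mathrm{OPT}$. □

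Proposition 1, Theorem 13 and Corollary 14 prove the Main Theorem. They also give a guarantee for the bicriteria problem of [15], in which the number of changed capacities is minimized among the solutions that are optimal under the Chebyshev norm.

**Corollary 15.** *Suppose some Chebyshev-optimal solution of the capacity inverse problem for (1) changes $k$ capacities. Then a Chebyshev-optimal solution that changes at most $k^3\Phi\log 2C$ capacities can be found in polynomial time.*

**Proof:** By linear programming, find the least threshold for which deleting all constraints with $u_j-\hat x_j$ at most the threshold gives a feasible system. Give these constraints weight $1$ and all others infinite weight, and apply Theorem 13. □

## 7 Conclusions and Future Work

We gave an approximation algorithm for the capacity inverse problem that applies to every totally unimodular matrix. Its ratio is polynomially smaller than $m$ whenever $\log C\le m^{1-\delta}$ for a fixed $\delta>0$. For polynomially bounded costs, Theorem 9 and Proposition 3 also show that the tension problem is strictly harder to approximate than the flow problem, unless $\mathcal{NP}$ has quasi-polynomial algorithms.

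The upper and lower bounds do not match. Proposition 3 shows that the factor $k^2$ cannot be omitted, but not that the exponents $2$ and $2/3$ are best possible. The square comes only from the pairs of path ends counted at cographic nodes in Lemma 11. We also do not know whether a ratio $m^{1-\delta}$ is possible for all totally unimodular matrices without any dependence on $C$. Finally, the running time is a polynomial of high degree, and the algorithm has not been implemented.

## References

[1] R.K. Ahuja and J.B. Orlin. Inverse optimization. *Operations Research*, 49:771–783, 2001.

[2] E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, 209:237–260, 1998.

[3] M. Aprile and S. Fiorini. Regular matroids have polynomial extension complexity. arXiv:1909.08539.

[4] G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, and M. Skutella. Length-bounded cuts and flows. *ACM Transactions on Algorithms*, 7, 2010.

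[5] K. Bérczi, A. Göke, L.M. Mendoza-Cadena, and M. Mnich. Resolving infeasibility of linear systems: a parameterized approach. arXiv:2209.02017.

[6] P. Berman and M. Karpinski. Approximating minimum unsatisfiability of linear equations. *Proceedings of SODA*, 2002.

[7] A. Bernstein, D. Nanongkai, and C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. arXiv:2203.03456.

[8] D. Burton and P.L. Toint. On an instance of the inverse shortest paths problem. *Mathematical Programming*, 53:45–61, 1992.

[9] R.D. Carr, L.K. Fleischer, V.J. Leung, and C.A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. *Proceedings of SODA*, 2000.

[10] D. Chakrabarty, C. Chekuri, S. Khanna, and N. Korula. Approximability of capacitated network design. arXiv:1009.5734.

[11] M. Dinitz and G. Kortsarz. Matroid secretary for regular and decomposable matroids. *SIAM Journal on Computing*, 43, 2014.

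[12] G. Even, J. Naor, B. Schieber, and M. Sudan. Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica*, 20:151–174, 1998.

[13] F.V. Fomin, P.A. Golovach, D. Lokshtanov, and S. Saurabh. Covering vectors by spaces: regular matroids. arXiv:1710.02300.

[14] Ç. Güler. Inverse tension problems and monotropic optimization. Report, University of Kaiserslautern.

[15] Ç. Güler and H.W. Hamacher. Capacity inverse minimum cost flow problem. Report, University of Kaiserslautern, 2007.

[16] C. Heuberger. Inverse combinatorial optimization: a survey on problems, methods, and results. *Journal of Combinatorial Optimization*, 8:329–361, 2004.

[17] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46:787–832, 1999.

[18] L. Liu and E. Yao. Capacity inverse minimum cost flow problems under the weighted Hamming distance. *Optimization Letters*, 10, 2016.

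[19] OpenAI. Constant-factor hardness of directed feedback vertex set. Preprint, github.com/openai/math, 2026.

[20] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[21] P.D. Seymour. Decomposition of regular matroids. *Journal of Combinatorial Theory, Series B*, 28:305–359, 1980.

[22] H.D. Sherali and W.P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3:411–430, 1990.

[23] K. Truemper. *Matroid Decomposition*. Academic Press, 1992.

[24] W.T. Tutte. Lectures on matroids. *Journal of Research of the National Bureau of Standards*, 69B:1–47, 1965.
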